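# Stable Monge Matrix Searching with Optimal Error Guarantees, and Fast Construction of Partitioned Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned learned Bloom filter (PLBF) is configured by a dynamic program. Sato and Matsui accelerate it with the linear-time SMAWK algorithm, although the Monge property that justifies this is guaranteed only for ideal data, and they ask for an error guarantee on other data. We determine, up to constant factors, how accurately an approximately Monge matrix can be searched in linear time.

Let $\Delta$ be the largest violation of the Monge inequality in an $n\times n$ matrix. SMAWK can miss a row maximum by $\Omega(n\Delta)$. Given a bound $D\ge\Delta$, we find all row maxima to within $4D$ in deterministic $O(n)$ time. Without such a bound, the best error achievable in $O(n)$ time is $\Theta(\alpha(n)\Delta)$, where $\alpha$ is the inverse Ackermann function. More generally, error $O(r\Delta)$ is achievable in $O(n\lambda_r(n))$ time, where $\lambda_r$ is the $r$-th function of the inverse Ackermann hierarchy. Error $r\Delta$ requires $\Omega(n\lambda_{8r+3}(n))$ time, even with randomization.

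The known-bound algorithm extends to online searching and to $k$-link paths. For PLBF, we obtain a construction with the running time of fast PLBF# and an error bound for non-ideal distributions.

## 1 Introduction

A Bloom filter answers membership queries in little memory at the price of occasional false positives [6]. A learned Bloom filter saves further memory by first consulting a classifier [15]. PLBF [21] cuts the classifier's score range into $N$ segments, groups them into $k$ regions, and gives each region its own filter. Each layer of the dynamic program (DP) that chooses the regions asks for the row maxima of an implicit matrix.

Sato and Matsui [19] showed that this matrix is Monge when the score distribution is *ideal*. Their fast PLBF++ searches it by divide and conquer in $O(N\log N)$ time, and their fast PLBF# uses SMAWK [1] in $O(N)$ time. However, none of their real datasets is ideal. They bound the resulting error of fast PLBF++ by the violations of the Monge inequality. They leave the linear-time case open because the effect of the columns discarded by SMAWK is hard to control.

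The same difficulty arises whenever the entries of a Monge matrix are estimated, rounded, or computed by an approximate oracle. We therefore ask a general question. If every Monge inequality holds up to an additive error $\Delta$, how accurately can the row maxima be found in linear time?

The answer depends on whether the scale of the violation is known.

1. Given $D\ge\Delta$, error $4D$ is achievable in linear time (Theorem 1). Error below $\Delta$ requires quadratic time.
2. Without a bound, error $O(\alpha(n)\Delta)$ is achievable in linear time. Error $O(\Delta)$ is achievable in $O(n\log^*n)$ time, and likewise at every fixed level of the inverse Ackermann hierarchy (Theorem 2). These algorithms are exact on Monge matrices.
3. The inverse Ackermann loss is unavoidable, for arbitrary randomized algorithms that read numerical entries (Theorem 6).

**Table 1.** Finding the row maxima of a matrix with $O(n)$ rows and columns and largest violation $\Delta$.

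| Method | Time | Error | Needs $D\ge\Delta$ |
|---|---|---|---|
| Divide and conquer, as analyzed in [19] | $O(n\log n)$ | $O(\Delta\log n)$ | no |
| SMAWK (Proposition 1) | $O(n)$ | can be $\Omega(n\Delta)$ | no |
| Theorem 1 | $O(n)$ | $4D$ | yes |
| Theorem 2 | $O(n\lambda_r(n))$ | $O(r\Delta)$ | no |
| Theorems 2 and 6 | $O(n)$ | $\Theta(\alpha(n)\Delta)$, optimal | no |

Section 2 reviews related work, and Section 3 fixes notation. Section 4 presents the algorithms and their consequences for PLBF. Section 5 proves the lower bounds, and Section 6 discusses the scope of the results. Longer proofs are in the appendices.

## 2 Related Work

### 2.1 Learned Bloom Filter

Kraska et al. [15] introduced learned Bloom filters, and Mitzenmacher [16] gave a model for analyzing them. Vaidya et al. [21] proposed PLBF, with construction time $O(N^3k)$. Sato and Matsui [18, 19] reduced this to $O(N^2k)$ in general and to $O(Nk\log k)$ for ideal distributions. Their non-ideal analysis of divide and conquer [19] is the closest earlier result, and our measure of violation comes from it. Approximation schemes for segmentation, such as [20], use different structure and give multiplicative guarantees that are incomparable with ours.

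### 2.2 Matrix Searching and Its Variants

For exactly Monge inputs, linear time is known both offline [1] and online [10, 22]. Paths with $k$ links can be found by searching over an edge penalty [2, 5], and Chi and Lian [8] recently obtained $O(n\log n)$ time. The function $\alpha$ appears in the staircase algorithm of Klawe and Kleitman [14], where it comes from undefined entries and not from inexactness.

Chen [7] gives exact algorithms when *few* adjacent Monge inequalities fail and the failures are listed or the matrix is explicit. We allow all inequalities to fail by a *small* amount and read only a sparse set of entries. Hütter et al. [12] estimate a Monge matrix from a fully observed noisy copy. Accumulation of small errors has also been studied for sorting and selection [3] and for convex hulls [11]. We know of no earlier linear-time matrix search with a comparable error guarantee.

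Several of our tools are borrowed:

- The recursion and the stack scan are from SMAWK.
- Deleting an independent set follows Kirkpatrick [13].
- The shortcut graphs in Lemma 5 are due to Yao [23] and to Alon and Schieber [4].
- Lemma 6 is a scale-selection argument of the kind used for bounded-depth superconcentrators and circuits [9, 17].
- Appendix C adapts the phases of [10, 22] and the path splicing of [2, 5].

## 3 Preliminaries

### 3.1 Partitioned Learned Bloom Filter

Let $g_i>0$ and $h_i>0$ be the fractions of keys and non-keys in segment $i$. A partition into $k\ge2$ consecutive regions has region masses $G_j,H_j$. With false positive rates $f_j\in(0,1]$ subject to $\sum_jH_jf_j\le F$, it uses $c|\mathcal S|\sum_jG_j\log_2(1/f_j)$ bits. Here $\mathcal S$ is the key set and $c$ depends on the filter type.

If the constraints $f_j\le1$ are dropped for $j<k$, the optimal rates of those regions are proportional to $G_j/H_j$. The memory usage is therefore at least

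$$c|\mathcal S|\Big(\Phi-\sum_{j<k}G_j\log_2\frac{G_j}{H_j}\Big),\tag{1}$$

where $\Phi$ depends only on $F$ and the last region. We call a partition *regular* if the dropped constraints are not binding, so that (1) is attained. PLBF assumes that the optimal partition is regular, and the memory bound in [19] assumes that no constraint $f_j\le1$ binds.

Let $d_{\rm KL}(i,p)=G\log_2(G/H)$, where $G$ and $H$ are the masses of segments $i,\dots,p$. Prefix sums give this value in constant time, and $|d_{\rm KL}|\le B_{\rm KL}:=1+\log_2(1/\min_ih_i)$. For $q\le k-1$ and $q\le p\le N-1$, the DP table is

$$\mathrm{DP}[p][1]=d_{\rm KL}(1,p),\qquad \mathrm{DP}[p][q]=\max_{q\le i\le p}\big(\mathrm{DP}[i-1][q-1]+d_{\rm KL}(i,p)\big).\tag{2}$$

The construction traces one candidate partition for each possible last region and keeps the best. Given the table, this takes $O(Nk\log k)$ time [19].

### 3.2 Matrix Problem

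Let $A$ be a real $n\times m$ matrix. Reading an entry (a *probe*), comparing numbers, and arithmetic each take unit time.

**Definition 1 (defect).** The *defect* $\Delta(A)$ is the least $\Delta\ge0$ such that

$$A_{p,i'}-A_{p,i}\le A_{p',i'}-A_{p',i}+\Delta\qquad\text{for all }p\le p',\ i\le i'.\tag{3}$$

For a triangular matrix, defined only for $i\le p$, we require (3) when all four entries are defined. The matrix is *Monge* if its defect is zero.

This is the orientation of the Monge property suited to maxima. Passing to a submatrix cannot increase the defect. Adding constants to columns preserves it, and so does *reversal* of both the row order and the column order. In the lemmas, $\Delta$ may be any number for which (3) holds.

**Definition 2 (solution).** A *solution* $J$ assigns a column $J(p)$ to each row $p$. Its *error* is $\operatorname{err}(J)=\max_{p,i}(A_{p,i}-A_{p,J(p)})$. It is *monotone* if $J$ is nondecreasing.

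**Definition 3 (inverse Ackermann hierarchy).** For integers $x\ge0$ and $r\ge1$, let

$$\mathrm{Ack}_1(x)=2^x,\qquad \mathrm{Ack}_{r+1}(0)=1,\qquad \mathrm{Ack}_{r+1}(x+1)=\mathrm{Ack}_r(\mathrm{Ack}_{r+1}(x)).$$

Set $\lambda_r(n)=\min\{x:\mathrm{Ack}_r(x)\ge n\}$ and $\alpha(n)=\min\{r\ge1:\mathrm{Ack}_r(r)\ge n\}$.

The value $\mathrm{Ack}_r(x)$ is increasing in $x$ and nondecreasing in $r$. We have $\lambda_1(n)=\lceil\log_2n\rceil$ and $\lambda_2(n)=\log^*n$. For $n,r\ge2$, we have $\lambda_r(n)=1+\lambda_r(\lambda_{r-1}(n))$.

SMAWK begins with the procedure **Reduce**, which passes the columns from left to right through a stack. When column $x$ arrives, it pops the top column $y$ as long as $A_{t,x}>A_{t,y}$, where $t\ge1$ is the current stack height. It then pushes $x$ if the height is below $n$, and discards $x$ otherwise. SMAWK continues with the columns left on the stack.

## 4 Stable Search Methods

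Errors can accumulate in two places: along chains of eliminations within Reduce, and across the levels of the recursion. Section 4.1 removes the first source. Sections 4.2 and 4.3 control the second by repairing the solution at each level. Sections 4.4 and 4.5 give the applications.

### 4.1 Limiting the Loss of One Level

**Lemma 1.** *If $m>n$, then in $O(m)$ time one can delete at least $(m-n)/3$ columns so that no row maximum drops by more than $\Delta$.*

*Proof.* Simulate Reduce, which eliminates at least $m-n$ columns. We give each eliminated column at most two *guards* such that, in every row, it exceeds some guard by at most $\Delta$.

Suppose that $x$ pops $y$ at height $t$. By (3), $A_{p,y}\le A_{p,x}+\Delta$ for $p\ge t$. If $t\ge2$, let $z$ be the column beneath $y$. When $y$ was pushed we had $A_{t-1,y}\le A_{t-1,z}$, so $A_{p,y}\le A_{p,z}+\Delta$ for $p<t$. The guards of $y$ are $x$ and, if it exists, $z$.

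If $x$ is discarded, the top column $y$ satisfies $A_{n,x}\le A_{n,y}$. Then $A_{p,x}\le A_{p,y}+\Delta$ for all $p$, and $y$ is the guard of $x$.

A guard is eliminated later than the column it guards, or never. In reverse order of elimination, give each eliminated column one of three colors, different from the colors of its guards. Delete only the largest color class. All guards of deleted columns remain. ∎

**Lemma 2.** *Let $n\ge2$ and $m\le5n$. In $O(n)$ time one can select a submatrix $A'$ with $n'=\lceil n/2\rceil$ rows and at most $5n'$ columns, with the following property. A monotone solution for $A'$ with error $e$ can be lifted in $O(n)$ time to a monotone solution for $A$ with error at most $e+3\Delta$.*

*Proof.* Keep the odd rows and apply Lemma 1 twice, stopping if at most $n'$ columns remain. The excess of columns over rows falls from at most $9n'$ to at most $4n'$. A solution $J$ for $A'$ has error at most $e+2\Delta$ on the odd rows of $A$.

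For even $p$, let $J(p)$ be the best column of $A$ in $[J(p-1),J(p+1)]$, with $J(n+1)=m$. These intervals have total length $O(n)$, and $J$ remains monotone. For $i>J(p+1)$, (3) gives

$$A_{p,i}-A_{p,J(p+1)}\le A_{p+1,i}-A_{p+1,J(p+1)}+\Delta\le e+3\Delta .$$

The case $i<J(p-1)$ follows by reversal. ∎

**Lemma 3.** *For any solution $J$, the monotone solution $J^+(p)=\max_{q\le p}J(q)$ has error at most $2\operatorname{err}(J)+\Delta$.*

*Proof.* Write $J^+(p)=J(q)\ge J(p)$ with $q\le p$. By (3),

$$A_{p,J(q)}-A_{p,J(p)}\ge A_{q,J(q)}-A_{q,J(p)}-\Delta\ge-\operatorname{err}(J)-\Delta.\qquad∎$$

Both offline algorithms use the following recursion.

> **Algorithm 1: Search$(A)$**, for $m\le5n$.
> 1. If $n=1$, scan the row and return a best column.
> 2. Select $A'$ by Lemma 2, and lift Search$(A')$ to a monotone solution $J$.
> 3. *Repair* $J$, and return the resulting monotone solution.

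Without repairs, Algorithm 1 already has error $O(\Delta\log n)$ in $O(n)$ time.

For a matrix of arbitrary shape, put $\nu=\min(n,m)$. Cover it by $O((n+m)/\nu)$ submatrices of size $\nu\times\nu$, and give each row the best of its answers. The error is at most the largest error of a submatrix. It therefore suffices to treat square matrices.

### 4.2 Searching with a Known Bound on the Defect

The key step is that a rough solution can be improved in linear time to an accuracy that does not depend on its initial error. Only the constant in the running time depends on that error.

**Lemma 4.** *There is a procedure $\mathrm{Refine}(J,U,D)$ with the following property. If $J$ is monotone, $\operatorname{err}(J)\le U$, $\Delta\le D\le U$ and $D>0$, it returns a solution with error at most $4D$ in $O((n+m)U/D)$ time.*

The proof is in Appendix A.

**Theorem 1.** *Given $D\ge\Delta(A)$, a solution with error at most $4D$ can be found deterministically in $O(n+m)$ time.*

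*Proof.* If $D=0$, omit the repairs. Otherwise, repair by calling $\mathrm{Refine}(J,12D,D)$ and then applying Lemma 3.

By induction, every call of Search has error at most $9D$. Indeed, lifting raises this bound to $12D$, Refine lowers it to $4D$, and Lemma 3 raises it to $9D$. At the top level, we return the output of Refine itself. Each level takes time linear in its number of rows, and these numbers halve. ∎

### 4.3 Searching Without a Bound on the Defect

The defect cannot be estimated from a few probes, since one hidden entry may determine it. We estimate the error of the current solution instead.

**Lemma 5.** *Let $n\ge2$, $m\le5n$ and $r\ge1$, and let $J$ be monotone. In $O(rn\lambda_r(n))$ time, without knowing $\Delta$, one can compute $\hat e$ such that*

$$0\le\hat e\le\operatorname{err}(J)\le(2r+1)\hat e+2r\Delta .$$

The proof is in Appendix B. If $\hat e$ is much larger than $\Delta$, it supplies valid parameters for Refine. Otherwise $J$ is already accurate. The algorithm need not know which case holds.

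**Theorem 2.** *For every integer $r\ge1$, a deterministic algorithm with no information about $\Delta(A)$ finds a solution with error at most $107\,r\,\Delta(A)$ in time*

$$O\big((n+m)(1+\lambda_r(\nu)/r)\big),\qquad\nu=\min(n,m),$$

*with an absolute implied constant. In particular, error $O(\alpha(\nu)\Delta(A))$ is achievable in $O(n+m)$ time.*

*Proof.* Let $A$ be $\nu\times\nu$ and $\Delta=\Delta(A)$. Omit the repair in the top $s=\lceil2\log_2r\rceil$ levels. At each deeper level, compute $\hat e$ by Lemma 5. If $\hat e=0$, return $J$. Otherwise set

$$D=\hat e/16,\qquad U=(34r+16)D.$$

Run $\mathrm{Refine}(J,U,D)$, and abandon it if it exceeds the time bound of Lemma 4. If it finishes, take in each row the better of its column and $J(p)$. If not, keep $J$. Finally, apply Lemma 3.

We show by induction that these deeper levels return error at most $E=(68r+33)\Delta$. The lifted solution has error $e\le E+3\Delta$. There are three cases.

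- If $\hat e=0$, then $e\le2r\Delta\le E$.
- If $\hat e>0$ and $\Delta\le D$, then Lemma 5 gives $e\le U$. Refine therefore finishes with error at most $4D=\hat e/4\le e/4$. The returned error is at most $e/2+\Delta\le E$.
- If $\hat e>0$ and $\Delta>D$, then Lemma 5 gives $e\le(34r+16)\Delta$. The returned error is at most $2e+\Delta\le E$.

The top levels add at most $3s\Delta\le6r\Delta$. The total is at most $(74r+33)\Delta\le107r\Delta$.

A repair on $n'$ rows costs $O(rn'\lambda_r(\nu))$. The repaired levels have $O(\nu/r^2)$ rows in total, so all repairs cost $O(\nu\lambda_r(\nu)/r)$. The remaining work is $O(\nu)$. For the last claim take $r=\alpha(\nu)$, so that $\lambda_r(\nu)\le r$. ∎

### 4.4 Online Searching and $k$-Link Paths

In the *online* problem, $A$ is an $n\times n$ triangular matrix, and column $i$ can be read only after rows $1,\dots,i-1$ have been answered.

**Theorem 3.** *Given $D\ge\Delta(A)$, the online problem can be solved with error at most $4D$ in $O(n)$ time.*

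Next, let $w(a,b)$, for $0\le a<b\le N$, be edge weights with a known bound $|w|\le B$. Suppose that

$$w(a,b)+w(a',b')\ge w(a,b')+w(a',b)-\Delta\qquad(a\le a'<b\le b').\tag{4}$$

For $1\le k\le N$, let $\mathrm{OPT}_k$ be the largest weight of a path from $0$ to $N$ with exactly $k$ edges.

**Theorem 4.** *Given a positive $D\ge\Delta$, a $k$-edge path of weight at least $\mathrm{OPT}_k-8kD$ can be found in $O(N\log(2+B/D))$ time. Without a bound on $\Delta$, for any $\varepsilon>0$, weight at least $\mathrm{OPT}_k-8k\max(\varepsilon,2\Delta)$ is achievable in $O(N\log^2(2+B/\varepsilon))$ time.*

Both proofs are in Appendix C.

### 4.5 Theoretical Guarantees for PLBF Under Non-Ideal Conditions

Let $\Delta_{\rm KL}$ be the defect of the triangular matrix with entry $d_{\rm KL}(i,p)$ in row $p$ and column $i$, for $i\le p\le N-1$. It is zero for ideal distributions [19].

**Theorem 5.** *For any score distribution, one can compute a table $\mathrm{DP}'$, whose entries are values of actual partitions, such that*

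$$0\le\mathrm{DP}[p][q]-\mathrm{DP}'[p][q]\le(q-1)e,$$

*with any of the following guarantees:*

1. *time $O(Nk)$ and $e=107\,\alpha(N)\Delta_{\rm KL}$;*
2. *time $O(Nk\lambda_r(N))$ and $e=107\,r\Delta_{\rm KL}$;*
3. *time $O(Nk)$ and $e=4D$, given $D\ge\Delta_{\rm KL}$.*

*If the traced candidates are regular, the resulting PLBF uses at most $c|\mathcal S|ke$ bits more than an optimal one.*

*Proof.* Compute the first layer exactly. Layer $q\ge2$ of (2), with $\mathrm{DP}'$ in place of $\mathrm{DP}$, is a triangular matrix with defect at most $\Delta_{\rm KL}$. Its entries are bounded in absolute value by $\Lambda=kB_{\rm KL}$.

Complete it by the values $-4\Lambda(i-p)^2$ for $i>p$. This amounts to padding with zeros and adding $4\Lambda Z$, where $Z_{p,i}=-\max(i-p,0)^2$. The adjacent mixed differences

$$Z_{p,i-1}+Z_{p+1,i}-Z_{p,i}-Z_{p+1,i-1}$$

are nonnegative, and they are at least $1$ when $i>p$. Hence, for $p<p'$ and $i<i'$ with $i'>p$, the term $4\Lambda Z$ contributes slack at least $4\Lambda$ to (3). This covers any violation by the padded matrix, so the completion does not increase the defect.

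Apply Theorem 1 or 2, and replace any answer $i>p$ by the better column $p$. Each layer adds at most $e$ to the error, which proves the bound on the table.

For the memory bound, take the candidate whose last region is that of an optimal partition. Expression (1) equals the candidate's memory usage and is a lower bound for the optimal partition, with the same $\Phi$. The candidate's sum in (1) is at most $ke$ below the largest possible sum. ∎

We can compare this with the per-layer bound $\delta_{\max}$ of [19]. Let $\Delta(p,p')$ be the largest violation of (3) between rows $p\le p'$ of the $d_{\rm KL}$ matrix. Let $p^-$ and $p^+$ be the nearest rows on either side of $p$ that divide and conquer processes before $p$. Then $\delta_{\max}=\max_p\delta(p)$, where

$$\delta(p)=\max\{0,\ \delta(p^-)+\Delta(p^-,p),\ \delta(p^+)+\Delta(p,p^+)\},$$

and terms with a missing row are omitted.

Violations are subadditive: $\Delta(p,p')\le\Delta(p,z)+\Delta(z,p')$ for $p\le z\le p'$. Choose $z$ to be the first row processed in $[p,p']$. The chain $p,p^+,p^{++},\dots$ reaches $z$, so $\Delta(p,z)\le\delta(p)$. Likewise $\Delta(z,p')\le\delta(p')$. Therefore

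$$\Delta_{\rm KL}\le2\delta_{\max}.$$

Thus the guarantee of fast PLBF++ holds up to a constant factor with DP time $O(Nk\log^*N)$. It holds up to a factor $O(\alpha(N))$ with the $O(Nk\log k)$ total construction time of fast PLBF#.

The dependence of the running time on $k$ can also be removed. Every partition uses at least $c|\mathcal S|\big(\log_2(1/F)-\sum_{j\le k}G_j\log_2(G_j/H_j)\big)$ bits, with equality if no constraint $f_j\le1$ binds. Apply Theorem 4 to $w(a,b)=d_{\rm KL}(a+1,b)$, with $D$ bounding the violation in (4). If no such constraint binds for the output, it uses at most $8c|\mathcal S|kD$ extra bits, and it is found in $O(N\log(2+B_{\rm KL}/D))$ time.

## 5 Lower Bounds

### 5.1 Instability of SMAWK

**Proposition 1.** *For every $n\ge3$, there is an $n\times(n+1)$ matrix with defect at most $6$ on which SMAWK has error at least $2n-3$.*

*Proof.* Start from the Monge matrix with $A_{p,i}=2i$ for $i\le n$ and $A_{p,n+1}=2p+1$. Lower $A_{p,p+1}$ by $3$ for each $p<n$. The defect is then at most $6$.

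Reduce pushes columns $1,\dots,n$, because $A_{t,t+1}<A_{t,t}$ for $t<n$. Column $n+1$ pops them all, because $A_{t,n+1}>A_{t,t}$. Row $1$ receives the value $3$, whereas its maximum is $2n$. ∎

### 5.2 Optimality of the Inverse Ackermann Loss

The hard input is the Monge matrix $Q_{p,i}=-(p-i)^2$, whose unique exact solution is the diagonal. We show that a sparse set of probes cannot distinguish $Q$ from a matrix on which the diagonal is poor relative to the defect. The first step is to find distances from the diagonal at which few probes are made.

**Lemma 6.** *Let $\mu$ be a measure on the nonnegative integers with total mass at most $C$. For integers $a\ge10$ and $K\ge1$, there are integers $a=a_1<\dots<a_K$ such that $a_K^3\le\mathrm{Ack}_{2K-1}(a)$ and*

$$a_{j+1}\ge2a_j,\qquad\mu\big([a_{j+1},a_K^3)\big)\le C/a_j^2\qquad(1\le j<K).$$

The proof is in Appendix D.

**Theorem 6.** *Let $r\ge1$ be an integer. Suppose that a randomized algorithm, on every $n\times n$ matrix $A$, returns a solution with error at most $r\Delta(A)$ with probability at least $2/3$. Then its expected number $T$ of probes on $Q$ satisfies*

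$$T\ge n\Big(\frac{\lambda_{8r+3}(n)}{64}-1\Big),\qquad\max\Big\{8r+3,\ 64\Big(\frac Tn+1\Big)\Big\}\ge\alpha(n).$$

*In particular, $T=o(n\alpha(n))$ forces $r\ge(\alpha(n)-3)/8$ for all large $n$.*

*Proof.* Put $K=4r+2$, $C=\lfloor T/n\rfloor+1$ and $a=64C$. Both inequalities follow from $n<\mathrm{Ack}_{2K-1}(a)$. Suppose instead that $n\ge\mathrm{Ack}_{2K-1}(a)$.

Let $\pi_{p,i}$ be the probability that the algorithm probes $(p,i)$ on input $Q$, and set

$$\mu(\{d\})=\frac1n\sum_{|p-i|=d}\pi_{p,i}.$$

The total mass is at most $C$. Take $a_1,\dots,a_K$ from Lemma 6, and put

$$\eta=4a_K^2,\qquad W=2K\eta .$$

Since $a_K\ge64\cdot2^{K-1}\ge8K$, we have $W\le a_K^3\le n$.

*A second Monge matrix.* For a center $x\in\{1,\dots,n\}$, define

$$u(y)=\#\{j:|y-x|<2a_j\},\qquad\psi(d)=\max(0,1-|d|/W),$$

$$M_{p,i}=Q_{p,i}+\eta\,\psi(p-i)\big(u(i)-u(p)\big).$$

Every adjacent mixed difference of $Q$ equals $2$. The adjacent mixed difference of $\psi(p-i)u(i)$ is

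$$u(i+1)\big[\psi(p-i)-\psi(p-i-1)\big]-u(i)\big[\psi(p+1-i)-\psi(p-i)\big],$$

which has absolute value at most $2K/W$. The same bound holds for $\psi(p-i)u(p)$. The adjacent mixed differences of $M$ are therefore at least $2-4K\eta/W=0$. Summing over rectangles shows that $M$ is Monge.

*The perturbed input.* Define

$$A_{p,i}=\begin{cases}M_{p,i}&\text{if }|u(i)-u(p)|\ge2,\\ Q_{p,i}&\text{otherwise.}\end{cases}$$

Each entry of $A$ is within $\eta$ of the corresponding entry of $M$. Hence $\Delta(A)\le4\eta$.

Since $n\ge4a_K$, some row $p$ has $|p-x|=2a_K$. For this row, $u(p)=0$ and $A_{p,p}=0$. As $u(x)=K$,

$$A_{p,x}=-\eta+K\eta\Big(1-\frac{2a_K}{W}\Big)=(K-1)\eta-a_K>4r\eta\ge r\Delta(A).$$

Thus, for every choice of $x$, the diagonal is not an acceptable answer for $A$.

*Hiding the perturbation.* Suppose that $A_{p,i}\ne Q_{p,i}$. Then $|p-i|<W$. Moreover, for some $j<K$, one of $p,i$ is at distance less than $2a_j$ from $x$, and the other is at distance at least $2a_{j+1}$. In particular $|p-i|\ge a_{j+1}$.

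Choose $x$ uniformly at random. For fixed $p,i,j$, the probability that $p$ or $i$ is at distance less than $2a_j$ from $x$ is at most $8a_j/n$. Therefore

$$\mathbb E_x\sum_{A_{p,i}\ne Q_{p,i}}\pi_{p,i}\ \le\ \sum_{j<K}8a_j\,\mu\big([a_{j+1},W)\big)\ \le\ \sum_{j<K}\frac{8C}{a_j}\ \le\ \frac{16C}{a}=\frac14 .$$

Fix an $x$ for which the inner sum is at most $1/4$. Run the algorithm on $Q$ and on $A$ with the same random bits. The runs coincide unless the run on $Q$ probes a changed entry.

Since $\Delta(Q)=0$, the run on $Q$ returns the diagonal with probability at least $2/3$. The run on $A$ thus returns it with probability at least $2/3-1/4>1/3$. This contradicts the guarantee on $A$. ∎

## 6 Discussion

**On inexact entries.** Suppose that a Monge matrix is available only through an oracle with absolute error $\eta$, which may be adversarial. The observed matrix has defect at most $4\eta$. Given $\eta$, Theorem 1 finds all true row maxima to within $18\eta$ in linear time.

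If evaluations instead carry independent, centered, $1$-sub-Gaussian noise, we can average each entry at its first use and store the result. A union bound then gives $\varepsilon$-optimal columns for all rows, with probability $1-\gamma$, from $O((n+m)\varepsilon^{-2}\log(nm/\gamma))$ evaluations.

The matrices in Theorem 6 are entrywise close to Monge matrices, so the inverse Ackermann loss also applies to oracles with unknown $\eta$. Their entries are rationals with $O(\log n)$ bits.

**On the form of the guarantee.** A zero matrix with one hidden entry $D$ has defect at most $D$. Achieving error below $D$ requires identifying the column of that entry, which takes $\Omega(n^2)$ probes. Theorem 1 is therefore within a factor of $4$ of the best subquadratic guarantee.

The Monge property also cannot be replaced by total monotonicity. Add an arbitrarily small positive amount to the column of the hidden entry. The result is totally monotone, however large the hidden entry is.

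**On remaining questions.** Our lower bounds concern general matrices. We do not claim that they are realized by score distributions, and unmodified fast PLBF# may behave better than Proposition 1 suggests. Theorem 5 obtains its guarantee by replacing SMAWK. Like the bound in [19], it depends on the instance, so it does not settle the separate question raised there about data-independent bounds.

We have not optimized constants or run experiments. An online version of Theorem 2 remains open.

## 7 Conclusion

Linear-time matrix searching does not need the Monge inequality to hold exactly. With a known bound on the violation, the error is at most four times that bound. Without one, the optimal error is $\Theta(\alpha(n))$ times the violation. As a consequence, PLBF can be constructed in the asymptotic time of fast PLBF# with a guarantee for non-ideal score distributions.

## Appendix A. Proof for Lemma 4

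**Step 1: searching around an anchor.** Consider a set of rows $R$, an interval of columns $I$, and an *anchor* $b\in I$ such that $A_{p,i}-A_{p,b}\le4U$ for all $p\in R$ and $i\in I$. We solve this submatrix with error $4D$ in $O(|R|+|I|U/D)$ time.

It suffices to treat the columns $i\ge b$. Reversal handles the others, and each row keeps the better answer. Write

$$v(p,i)=A_{p,i}-A_{p,b},\qquad V(p)=\max_{i\in I,\ i\ge b}v(p,i)\in[0,4U].$$

To *scan* a row $q$, compute $V(q)$ and assign to $q$ the leftmost column $j\ge b$ with $v(q,j)\ge V(q)-\frac32D$.

Scan the last row of $R$, and then visit the other rows in decreasing order. At row $p$, let $q$ be the most recently scanned row and $j$ its column. If $v(p,j)\ge V(q)-3D$, assign $j$ to $p$. Otherwise scan $p$.

A scanned row has error at most $\frac32D$. For any other row, (3) gives $V(p)\le V(q)+D$, so its error is at most $4D$.

To count scans, suppose that $p$ is the next row scanned after $q$. For $b\le i<j$, the choice of $j$ gives

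$$v(p,i)\le v(q,i)+D<V(q)-\tfrac12D .$$

For $i\ge j$, (3) and the failed test give

$$v(p,i)\le v(p,j)+\big(v(q,i)-v(q,j)\big)+D<V(q)-3D+\tfrac32D+D=V(q)-\tfrac12D .$$

Thus $V(p)<V(q)-D/2$. There are at most $1+8U/D$ scans, each costing $O(|I|)$.

**Step 2: choosing anchors and windows.** Set $p_1=1$ and $b_t=J(p_t)$. Let $p_{t+1}$ be the first row $p>p_t$ with

$$A_{p,J(p)}-A_{p,b_t}>3U.$$

One pass produces $\tau$ blocks $R_t=[p_t,p_{t+1})$, where $p_{\tau+1}=n+1$. Put $b_0=1$, $b_{\tau+1}=m$ and $I_t=[b_{t-1},b_{t+1}]$. Since $J$ is monotone, $\sum_t|I_t|\le2m+n$.

In each row of $R_t$, column $b_t$ is within $4U$ of the row maximum. We can therefore apply Step 1 to $R_t\times I_t$ with anchor $b_t$. The total time is $O((n+m)U/D)$.

We claim that if $p\in R_t$ has a maximizing column $i\le J(p)$, then $i\in I_t$. Monotonicity gives $i\le b_{t+1}$. If $i<b_{t-1}$, then $t\ge2$, and (3) gives

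$$A_{p,i}-A_{p,b_{t-1}}\le A_{p_{t-1},i}-A_{p_{t-1},b_{t-1}}+\Delta\le U+\Delta,$$

$$A_{p,b_{t-1}}-A_{p,b_t}\le A_{p_t,b_{t-1}}-A_{p_t,b_t}+\Delta<-3U+\Delta .$$

Adding these and using $\Delta\le U$ yields $A_{p,i}<A_{p,b_t}$, a contradiction.

Every row with a maximizer at or to the left of $J(p)$ is now solved with error at most $4D$. Repeat Step 2 on the reversed matrix, where $J$ is again monotone, and keep the better answer in each row. This covers all remaining rows. ∎

## Appendix B. Proof for Lemma 5

**Shortcut graph.** We use a graph on $\{1,\dots,n\}$ with at most $(2r-1)n\lambda_r(n)$ edges in which any $p<q$ are joined by an increasing path of at most $2r$ edges [4, 23]. We recall the construction.

For $r=1$, join the middle vertex to all others and recurse on both sides.

For $r\ge2$ and $n\ge2$, mark the multiples of $b=\lambda_{r-1}(n)$. Join each unmarked vertex to the nearest mark on each side, where one exists. Build the graph for $r-1$ on the marks, and recurse with parameter $r$ on each run of unmarked vertices.

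A pair not contained in one run is joined through the marks by at most $2+2(r-1)$ edges. Outside the recursive calls on runs, there are at most $2n+(2r-3)n$ edges. A run has length $\ell<b$, so $\lambda_r(\ell)\le\lambda_r(n)-1$, and the edge bound follows by induction. The required values of $\lambda$ can be tabulated in $O(rn)$ time, so the construction takes $O(rn\lambda_r(n))$ time.

**The estimate.** Write $X(p,i)=A_{p,i}-A_{p,J(p)}$. Let $\hat e$ be the maximum of $0$ and the following values:

- $X(p,J(q))$ and $X(q,J(p))$, for each edge $\{p,q\}$;
- for each column $i$, the values $X(q,i)$ for the last row $q$ with $J(q)\le i$ and for the first row $q$ with $J(q)\ge i$, when these rows exist.

Monotonicity lets us find these rows in one pass. Clearly $0\le\hat e\le\operatorname{err}(J)$.

Now let $i\ge J(p)$, and let $q\ge p$ be the last row with $J(q)\le i$. Take an increasing path $p=q_0<\dots<q_\ell=q$ with $0\le\ell\le2r$. Since $J(q_{t+1})\le i$, (3) gives

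$$X(q_t,i)=X(q_t,J(q_{t+1}))+A_{q_t,i}-A_{q_t,J(q_{t+1})}\le\hat e+X(q_{t+1},i)+\Delta .$$

Summing and using $X(q,i)\le\hat e$ gives $X(p,i)\le(2r+1)\hat e+2r\Delta$. The case $i\le J(p)$ follows by reversal. ∎

## Appendix C. Proofs for Theorems 3 and 4

*Proof of Theorem 3.* Let $s$ be the first unanswered row and $l\le s$ the first live column. Initially $l=s=1$. Each row stores the best column offered to it so far, and is answered with that column.

We maintain the following invariant for every unanswered row $p$ and every column $i<l$. Either $i$ is not a maximizer of row $p$, or the stored column has value at least $A_{p,i}-4D$.

A phase sets $L=s-l+1$ and $z=\min(s+L-1,n)$, and proceeds as follows.

1. Apply Theorem 1 to rows $s,\dots,z$ and columns $l,\dots,s$. Also find an exact best column $j\in[l,s]$ for row $z$.
2. Offer each of these rows its computed column and the column $j$. Answer row $s$.
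3. For $i=s+1,\dots,z$, test whether $A_{z,i}\le A_{z,j}+D$. If so, answer row $i$. If not, end the phase with $(l,s)\leftarrow(s+1,i)$.
4. If no test fails, set $s\leftarrow z+1$.

Each column is available when it is read. When row $p$ is answered, the invariant covers the columns below $l$, and Theorem 1 covers $[l,s]$. Every column $i\in(s,p]$ has passed its test, so (3) gives $A_{p,i}\le A_{p,j}+2D$. Hence the error is at most $4D$.

Suppose that the test fails at $i$, and let $i_0\in[l,s]$. Each unanswered row $p\le z$ stores a value at least $A_{p,i_0}-4D$. For $p>z$,

$$A_{p,i}-A_{p,i_0}\ge A_{z,i}-A_{z,i_0}-\Delta>0.$$

The invariant is therefore preserved.

A phase costs $O(L)$, and every phase but the last increases $l+s$ by at least $L$. The total time is $O(n)$. ∎

*Proof of Theorem 4.* For a penalty $\theta$, apply Theorem 3 to

$$A_{p,i}=\phi(i-1)+w(i-1,p)-\theta,\qquad\phi(0)=0,\quad\phi(p)=A_{p,J(p)}.$$

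By (4), the defect is at most $D$. Thus $\phi(b)\ge\phi(a)+w(a,b)-\theta-4D$ for all $a<b$. Consequently, every path $P$ from $0$ to $b$ with $\ell$ edges satisfies

$$\phi(b)\ge w(P)-(\theta+4D)\ell.\tag{5}$$

Tracing back from $N$ gives a path whose prefixes have penalized weights equal to the values of $\phi$.

Put $\theta_0=3B+9D$. At $\theta=\theta_0$, the traced path has one edge. Otherwise $\phi(N)\le2(B-\theta_0)$, which contradicts (5) for the direct edge.

At $\theta=-\theta_0$, the traced path has $N$ edges. Indeed, if it used an edge $(a,b)$ with $b\ge a+2$, comparison with the route through $a+1$ would give $-\theta\le3B+8D$.

Bisection now takes $O(\log(2+B/D))$ runs. It yields penalties with $0\le\theta_1-\theta_2\le D$ whose traced paths

$$P_1=(x_0,\dots,x_{k_1}),\qquad P_2=(y_0,\dots,y_{k_2})$$

satisfy $k_1\le k\le k_2$. This does not require the edge count to be monotone in $\theta$. If either path has $k$ edges, return it. By (5), its weight is at least $\mathrm{OPT}_k-4kD$.

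Otherwise let $s=k-k_1\ge1$. Since $x_0\le y_s$ and $x_{k_1}=N>y_k$, some $t<k_1$ satisfies

$$x_t\le y_{t+s}<y_{t+s+1}<x_{t+1}.$$

Call these four vertices $x,y,y',x'$. Let $P$ follow $P_2$ to $y$, jump to $x'$, and then follow $P_1$. This path has exactly $k$ edges.

Let $X$ be the weight of $P_1$ up to $x$, and $Y$ the weight of $P_2$ up to $y$. Applying (5) at $y'$ with penalty $\theta_2$ gives

$$Y+w(y,y')\ge X+w(x,y')+\theta_2s-4D(t+1).$$

By (4), $w(y,x')-w(x,x')\ge w(y,y')-w(x,y')-D$. Together these give

$$w(P)\ge w(P_1)+\theta_2s-4Dk_1-D.$$

Applying (5) at $N$ with penalty $\theta_1$ gives $w(P_1)\ge\mathrm{OPT}_k-\theta_1s-4Dk$. Hence

$$\mathrm{OPT}_k-w(P)\le D(s+1+4k_1+4k)\le8kD.$$

Without a bound, try $D=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first value that is at least $4B$. Abandon any run that exceeds its time bound, and return the heaviest $k$-edge path found. No violation in (4) exceeds $4B$, so some tried $D$ is a valid bound with $D\le\max(\varepsilon,2\Delta)$. ∎

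## Appendix D. Proof for Lemma 6

We use induction on $K$, for all $a\ge10$ at once. The case $K=1$ is the inequality $a^3\le2^a$.

For the step from $K$ to $K+1$, set $b_0=2a$ and $b_{t+1}=\mathrm{Ack}_{2K-1}(b_t)$ for $0\le t<a^2$. The $a^2$ intervals $[b_t,b_{t+1})$ are disjoint, so one of them has mass at most $C/a^2$. Apply the induction hypothesis to its left endpoint $b_t$. Call the resulting sequence $a_2,\dots,a_{K+1}$, and put $a_1=a$.

Then $a_2\ge2a_1$ and $[a_2,a_{K+1}^3)\subseteq[b_t,b_{t+1})$, which gives the conditions for $j=1$. The conditions for $j\ge2$ come from the induction hypothesis.

Finally, $b_0\le\mathrm{Ack}_{2K}(2a)$, so $b_{a^2}\le\mathrm{Ack}_{2K}(a^2+2a)$. For $a\ge10$ we have $a^2+2a\le2^{a-1}\le\mathrm{Ack}_{2K+1}(a-1)$. Therefore

$$a_{K+1}^3\le b_{a^2}\le\mathrm{Ack}_{2K}\big(\mathrm{Ack}_{2K+1}(a-1)\big)=\mathrm{Ack}_{2K+1}(a).\qquad∎$$

## References

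1. A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.
2. A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12, 1994.
3. M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms* 12, 2016.
4. N. Alon, B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
5. W. Bein, L. Larmore, J. Park. The $d$-edge shortest-path problem for a Monge graph. Technical report, 1992.
6. B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* 13, 1970.
7. Y. Chen. Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733, 2026.
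8. S. Chi, J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
9. D. Dolev, C. Dwork, N. Pippenger, A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.
10. Z. Galil, K. Park. A linear-time algorithm for concave one-dimensional dynamic programming. *Inf. Process. Lett.* 33, 1990.
11. L. Guibas, D. Salesin, J. Stolfi. Constructing strongly convex approximate hulls with inaccurate primitives. *Algorithmica* 9, 1993.
12. J.-C. Hütter, C. Mao, P. Rigollet, E. Robeva. Estimation of Monge matrices. arXiv:1904.03136, 2019.
13. D. Kirkpatrick. Optimal search in planar subdivisions. *SIAM J. Comput.* 12, 1983.
14. M. Klawe, D. Kleitman. An almost linear time algorithm for generalized matrix searching. *SIAM J. Discrete Math.* 3, 1990.
15. T. Kraska, A. Beutel, E. Chi, J. Dean, N. Polyzotis. The case for learned index structures. *SIGMOD*, 2018.
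16. M. Mitzenmacher. A model for learned Bloom filters and optimizing by sandwiching. *NeurIPS*, 2018.
17. R. Raz, A. Shpilka. Lower bounds for matrix product in bounded depth circuits with arbitrary gates. *SIAM J. Comput.* 32, 2003.
18. A. Sato, Y. Matsui. Fast partitioned learned Bloom filter. *NeurIPS*, 2023.
19. A. Sato, Y. Matsui. Fast construction of partitioned learned Bloom filter with theoretical guarantees. arXiv:2410.13278; accepted in *The VLDB Journal*.
20. N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. arXiv:1805.11170, 2018.
21. K. Vaidya, E. Knorr, T. Kraska, M. Mitzenmacher. Partitioned learned Bloom filters. *ICLR*, 2021.
22. R. Wilber. The concave least-weight subsequence problem revisited. *J. Algorithms* 9, 1988.
23. A. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.
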